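\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\x}{{\boldsymbol x}}
\newcommand{\y}{{\boldsymbol y}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bd}{{\boldsymbol d}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bxi}{{\boldsymbol \xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inexactLMBM}{\texttt{InexactLMBM}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for the\\ Inexact Limited Memory Bundle Method}
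\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact limited memory bundle method of Lampainen, Joki, Karmitsa and M\"akel\"a minimizes a locally Lipschitz function from noisy function values and subgradients. We give a short, self-contained proof that its final point, or every accumulation point of its iterates, is approximately stationary. Near any other point, all bundle elements satisfy one linear inequality, and aggregation preserves it. This keeps the predicted descent away from zero, which is incompatible both with infinitely many serious steps and with an endless sequence of null steps. No bounded level set is needed. Two tests in the published algorithm have to be corrected, and we show by examples that the convergence statement is false without these corrections. Our proof also applies to the uncorrected algorithm whenever the facts used in the original proof hold.
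\end{abstract}

\noindent\textbf{AMS classification:} 90C26, 49J52, 65K05

\section{Introduction}
\label{sec_intro}

Bundle methods are a standard tool for problems of the form
\[
  \begin{cases}
    \text{minimize} & f(\x)\\
    \text{subject to} & \x\in\R^n,
  \end{cases}
\]
where $f$ is locally Lipschitz continuous and may be neither smooth nor convex. When $n$ is large, their quadratic subproblems become expensive. The variable metric bundle methods of Luk\v{s}an and Vl\v{c}ek \cite{LV99,VL01} therefore aggregate only three subgradients at a time, and the limited memory bundle method (LMBM) of Haarala, Miettinen and M\"akel\"a \cite{HMM04,HMM07} also stores the metric in compact form \cite{BNS94}.

A further difficulty is that the available information on $f$ may be noisy. Lampainen, Joki, Karmitsa and M\"akel\"a \cite{LJKM26} addressed it by combining LMBM with the tilted subgradients of Hare, Sagastiz\'abal and Solodov \cite{HSS16}. Their method, \inexactLMBM, has since been applied to clustering \cite{ISIC26}. Their main result \cite[Theorems 1 and 2]{LJKM26} states that the method either stops at an approximately stationary point or has only such points as accumulation points. The proof, which is the only one we know, adapts that of \cite{HMM07} and takes nine lemmas, two of them quoted from \cite{HMM07,LV99}. It expands each aggregate subgradient in terms of past subgradients, shortens the expansion by Carath\'eodory's theorem, and passes to nested subsequences of points, subgradients, multipliers and parameters.

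In this paper, we replace that construction by a single separating hyperplane. The resulting proof consists of three short lemmas and one argument by contradiction, which covers termination, serious steps and null steps. It uses only three of the four assumptions of \cite{LJKM26}:
\begin{itemize}
  \item local Lipschitz continuity of $f$;
  \item a bound on the convexification parameters; and
  \item a bound on the errors.
\end{itemize}
The individual ideas are classical. Excluding a nonstationary accumulation point through uniform progress near it is the scheme of Polak \cite{Pol71}, and the separation of all nearby subgradients from the origin underlies the method of Goldstein \cite{Gol77}. Our null step estimate combines the computation in \cite[Lemma 2]{LJKM26} with the usual quadratic expansion \cite{Kiw85,LV99}, in which we do not need to optimize the multiplier.

The result of \cite{LJKM26} cannot be proved for the algorithm exactly as printed. Its descent test ignores the scaling of the search direction, and its update test does not always keep the metric positive definite. Either defect can leave the method at a nonstationary point, even without noise. We correct both tests so that they deliver the properties for which they are used in \cite{LJKM26}, and prove the full statement for all admissible parameters. For the printed algorithm, the same proof gives the conclusion on every run to which the argument of \cite{LJKM26} applies (Remark~\ref{rem_printed}).

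Section~\ref{sec_method} recalls the method, Section~\ref{sec_convergence} contains the proof, and Section~\ref{sec_conclusions} sums up. The two counterexamples are given in the Appendix.

\section{Inexact Limited Memory Bundle Method}
\label{sec_method}

This section restates the method of \cite{LJKM26}. The two corrections are identified in Remark~\ref{rem_corrections}.

\paragraph*{Notations and preliminaries.}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm. For symmetric matrices, $A\prec A'$ and $A\preceq A'$ mean that $A'-A$ is positive definite and positive semidefinite, respectively. The set $B_r$ is the closed ball of radius $r$ about the origin. (It is called open in \cite{LJKM26}, but the proofs there use the closed ball, as the case $r=0$ requires.)

We use the following basic properties of the Clarke subdifferential of a locally Lipschitz function \cite{Cla83}. Each set $\partial f(\x)$ is nonempty, convex and compact. The mapping $\partial f$ is bounded on bounded sets. It is also upper semicontinuous: for each $\x$ and $\epsilon>0$, we have $\partial f(\y)\subset\partial f(\x)+B_\epsilon$ for all $\y$ close to $\x$.

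The method produces \emph{basic points} $\x_k$ and \emph{auxiliary points} $\y_k$. At $\y_k$ an oracle returns
\[
  f_k=f(\y_k)-q_k \qquad\text{and}\qquad \bxi_k\in\partial f(\y_k)+B_{r_k},
\]
with unknown errors $q_k\in\R$ and $r_k\ge0$. At iteration $k$, the letter $m$ denotes the first iteration after the most recent serious step, with $m=1$ if there has been none. Thus $\y_m=\x_m=\dots=\x_k$, and the recorded value at $\x_k$ is $\hat f_k=f_m$.

\paragraph*{Bundle elements.}
If $\y_k\ne\x_k$, the \emph{linearization error} and the \emph{convexification parameter} are
\[
  \alpha_k=\hat f_k-f_k+\bxi_k^\top(\y_k-\x_k),\qquad
  \eta_k=\max\Big\{\frac{-2\alpha_k}{\norm{\y_k-\x_k}^2},\,0\Big\}+\gamma,
\]
where $\gamma>0$ is fixed. The \emph{modified subgradient} and the \emph{locality measure} are
\begin{equation}
\label{eq_element}
  \bxi_k^{mod}=\bxi_k+\eta_k(\y_k-\x_k),\qquad
  \beta_k=\alpha_k+\frac{\eta_k}{2}\norm{\y_k-\x_k}^2 .
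\end{equation}
If $\y_k=\x_k$, then $\eta_k=\gamma$ and $(\bxi_k^{mod},\beta_k)=(\bxi_k,0)$. Substituting $\eta_k$ into \eqref{eq_element} gives $\beta_k=\max\{\alpha_k,0\}+\frac\gamma2\norm{\y_k-\x_k}^2$, so in both cases
\begin{equation}
\label{eq_beta}
  \beta_k\ge\frac{\gamma}{2}\norm{\y_k-\x_k}^2 .
\end{equation}

\paragraph*{Matrix updating.}
The memory holds at most $\hat m_c\ge3$ \emph{correction pairs} $(\bs_i,\bu_i)$ in chronological order. They define two matrices \cite{BNS94}, both equal to $I$ when the memory is empty. The \emph{L-BFGS matrix} is obtained by applying the inverse BFGS updates for the stored pairs to $\vartheta I$, where $\vartheta=\bs^\top\bu/\bu^\top\bu$ for the newest pair. The \emph{L-SR1 matrix} is
\begin{equation}
\label{eq_sr1}
  H=I-VM^{-1}V^\top,
\end{equation}
where $V$ has the columns $\bv_i=\bu_i-\bs_i$ and $M$ is the symmetric matrix with $M_{ij}=\bv_i^\top\bu_j$ for $i\le j$. This is the formula of \cite[Appendix C]{LJKM26} written entrywise.

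Iteration $k$ produces a new pair $(\bs_k,\bu_k)$. An \emph{update} appends it to the memory and, if the memory was full, discards the oldest pair. The update is skipped, and the stored pairs stay as they are, unless
\begin{equation}
\label{eq_test}
  \bs_k^\top\bu_k>\bs_k^\top H^{-1}\bs_k .
\end{equation}
The L-SR1 procedure of \cite{HMM07}, which \cite[Appendix C]{LJKM26} adopts by reference, has a second skipping rule. If iterations $k-1$ and $k$ are both null steps and the memory is full, the update is also skipped unless the resulting L-SR1 matrix $H^+$ satisfies
\begin{equation}
\label{eq_safeguard}
  \tilde\bxi_{k+1}^\top H^+\tilde\bxi_{k+1}\le\tilde\bxi_{k+1}^\top H\tilde\bxi_{k+1},
\end{equation}
where $\tilde\bxi_{k+1}$ is the new aggregate subgradient defined in Step~8 below.

\paragraph*{Algorithm.}
As in the analysis of \cite{LJKM26}, the final accuracy tolerance is zero.

\begin{algorithm}[\inexactLMBM]
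\label{alg}
Fix $\varepsilon_L,\varrho\in(0,1/2)$, $t_{min}\in(0,1]$ and $\gamma,C>0$.
\begin{description}
\item[Step 0:] (\emph{Initialization.}) Choose $\x_1=\y_1$ and obtain $f_1$ and $\bxi_1$. Start with $k=1$ and an empty memory.

\item[Step 1:] (\emph{Serious step initialization.}) Put $m=k$, $(\tilde\bxi_k,\tilde\beta_k)=(\bxi_k,0)$ and $i_{CN}=0$.

\item[Step 2:] (\emph{Matrix updating.}) If $k>1$, update the memory with $(\bs_{k-1},\bu_{k-1})$, subject to the skipping rules. Let $A_k$ be the L-BFGS matrix if $k=m$ and the L-SR1 matrix if $k>m$.

\item[Step 3:] (\emph{Correction.}) If $\tilde\bxi_k^\top A_k\tilde\bxi_k\ge\varrho\norm{\tilde\bxi_k}^2$ and $i_{CN}=0$, put $D_k=A_k$. Otherwise put $D_k=A_k+\varrho I$ and, if $k>m$, put $i_{CN}=1$.

\item[Step 4:] (\emph{Stopping criterion.}) Put $w_k=\tilde\bxi_k^\top D_k\tilde\bxi_k+2\tilde\beta_k$. Stop if $w_k\le0$.

\item[Step 5:] (\emph{Auxiliary point.}) Choose any $t_k\in[t_{min},1]$ and put
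\[
  \theta_k=\min\{1,\,C/\norm{D_k\tilde\bxi_k}\},\quad
  \bd_k=-\theta_kD_k\tilde\bxi_k,\quad
  \bs_k=t_k\bd_k,\quad
  \y_{k+1}=\x_k+\bs_k .
\]
Obtain $f_{k+1}$ and $\bxi_{k+1}$.

\item[Step 6:] (\emph{Serious step.}) Let $\tau_k=t_k$ if $k=m$ and $\tau_k=\theta_kt_k$ if $k>m$. If
\begin{equation}
\label{eq_descent}
  f_{k+1}-\hat f_k\le-\varepsilon_L\tau_kw_k,
\end{equation}
put $\x_{k+1}=\y_{k+1}$ and $\bu_k=\bxi_{k+1}-\bxi_m$, increase $k$ by one and go to Step~1.

\item[Step 7:] (\emph{Null step.}) Put $\x_{k+1}=\x_k$, compute $(\bxi_{k+1}^{mod},\beta_{k+1})$ from \eqref{eq_element}, and put $\bu_k=\bxi_{k+1}^{mod}-\bxi_m$.

\item[Step 8:] (\emph{Aggregation.}) Let $(\tilde\bxi_{k+1},\tilde\beta_{k+1})$ minimize $\bxi^\top D_k\bxi+2\beta$ over all convex combinations $(\bxi,\beta)$ of
\[
  (\bxi_m,0),\qquad(\bxi_{k+1}^{mod},\beta_{k+1}),\qquad(\tilde\bxi_k,\tilde\beta_k).
\]
Increase $k$ by one and go to Step~2.
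\end{description}
\end{algorithm}

Step~5 is reached only with $\tilde\bxi_k\ne\mathbf 0$. Indeed, Step~8 cannot return a pair $(\mathbf 0,\beta)$ with $\beta>0$, since moving a small weight $\lambda$ to $(\bxi_m,0)$ would lower its value $2\beta$ to $\lambda^2\bxi_m^\top D_k\bxi_m+2(1-\lambda)\beta$. As $D_k\succ0$ by Lemma~\ref{lem_matrices} below, $\theta_k$ is defined and $0<\norm{\bs_k}\le C$.

\begin{remark}
\label{rem_corrections}
Algorithm~\ref{alg} differs from the one printed in \cite{LJKM26} in two tests.
\begin{enumerate}
\item[(a)] The printed descent test has $t_k$ in place of $\tau_k$. The two agree unless the direction is shortened immediately after a null step. Including the factor $\theta_k$ follows the line search of \cite{HMM07}.
\item[(b)] In place of \eqref{eq_test}, the printed update test is
\begin{equation}
\label{eq_printed}
  \bd_k^\top\bu_k>-\tilde\bxi_k^\top\bs_k .
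\end{equation}
If $\bd_k=-H\tilde\bxi_k$, multiplication by $t_k$ turns \eqref{eq_printed} into \eqref{eq_test}. If the direction comes from another matrix, however, \eqref{eq_printed} need not keep $H$ positive definite.
\end{enumerate}
Examples~\ref{ex_scaling} and~\ref{ex_sr1} show that neither correction can be omitted.
\end{remark}

\section{Convergence Analysis}
\label{sec_convergence}

We work under Assumptions 1, 3 and 4 of \cite{LJKM26}, which read as follows.

\begin{assumption}
\label{as_lipschitz}
The function $f$ is locally Lipschitz on $\R^n$.
\end{assumption}

\begin{assumption}
\label{as_eta}
There is a constant $\bar\eta$ with $\eta_k\le\bar\eta$ for all $k$.
\end{assumption}

\begin{assumption}
\label{as_errors}
There are constants $\bar q,\bar r\ge0$ with $|q_k|\le\bar q$ and $r_k\le\bar r$ for all $k$.
\end{assumption}

\begin{definition}
We call $\x$ \emph{approximately stationary} if $\mathbf 0\in\partial f(\x)+B_{\bar r}$.
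\end{definition}

The first lemma collects everything we need about the matrices.

\begin{lemma}
\label{lem_matrices}
The matrices $D_k$ are well defined and have the following properties.
\begin{enumerate}
\item[(i)] $D_k\succ0$ and $w_k\ge\varrho\norm{\tilde\bxi_k}^2+2\tilde\beta_k$ for all $k$.
\item[(ii)] $\norm{D_k}\le3/2$ whenever $k>m$.
\item[(iii)] If the run ends in an infinite sequence of null steps, then $\tilde\bxi_{k+1}^\top D_{k+1}\tilde\bxi_{k+1}\le\tilde\bxi_{k+1}^\top D_k\tilde\bxi_{k+1}$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=M-V^\top V$, so that $N_{ij}=\bv_i^\top\bs_j$ for $i\le j$. If $N\succ0$, then $M\succ0$, and the Sherman--Morrison--Woodbury formula shows that \eqref{eq_sr1} is the inverse of $I+VN^{-1}V^\top$. Hence $0\prec H\preceq I$.

The condition $N\succ0$ is vacuous for the empty memory, and every update preserves it. Indeed, appending $(\bs,\bu)$ borders $N$ by a row and a column, with Schur complement
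\[
  (\bu-\bs)^\top\bs-\bs^\top VN^{-1}V^\top\bs=\bs^\top\bu-\bs^\top H^{-1}\bs,
\]
which is positive by \eqref{eq_test}. Discarding a pair then leaves a principal submatrix. By \eqref{eq_test}, each stored pair also has $\bs^\top\bu>0$. BFGS updates with such pairs preserve positive definiteness, so the L-BFGS matrix is positive definite as well. Now (i) and (ii) follow from Step~3 and $\varrho<1/2$.

For (iii), note that at most $\hat m_c$ updates are made while the memory is not full. For large $k$, therefore, either $A_{k+1}=A_k$ or \eqref{eq_safeguard} holds with $H=A_k$ and $H^+=A_{k+1}$. This proves (iii), because for $k>m$ the difference $D_k-A_k$ changes at most once, from $0$ to $\varrho I$.
\end{proof}

The next lemma is the key step. It takes the place of Lemmas 4--6 of \cite{LJKM26}.

\begin{lemma}
\label{lem_separation}
If $\bar\x$ is not approximately stationary, then there are $\sigma,\delta,G>0$ such that
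\[
  w_k\ge\delta,\qquad\norm{\tilde\bxi_k}\le G,\qquad\norm{\bxi_k^{mod}}\le G
  \qquad\text{whenever }\norm{\x_k-\bar\x}\le\sigma .
\]
\end{lemma}

\begin{proof}
The compact convex set $\partial f(\bar\x)+B_{\bar r}$ does not contain the origin, so there is a vector $\ba$ with $\ba^\top\bxi\ge3$ on this set. By upper semicontinuity, we can choose $\sigma>0$ so small that $\bar\eta\sigma\norm{\ba}\le1$ and
\begin{equation}
\label{eq_separation}
  \ba^\top\bxi\ge2\qquad\text{for all }\bxi\in\partial f(\y)+B_{\bar r}\text{ with }\norm{\y-\bar\x}\le2\sigma .
\end{equation}
Let $L$ bound the norms of the subgradients of $f$ on $\bar\x+B_{\sigma+C}$. Put $G=L+\bar r+\bar\eta C$ and $K=2(1+G\norm{\ba})/(\gamma\sigma^2)$, and consider the convex set
\[
  Z=\{(\bxi,\beta)\mid\norm{\bxi}\le G,\ \ \beta\ge0,\ \ \ba^\top\bxi+K\beta\ge1\}.
\]

Let $\norm{\x_k-\bar\x}\le\sigma$. We claim that $(\bxi_k^{mod},\beta_k)\in Z$. Since $\norm{\y_k-\x_k}\le C$, we have $\norm{\bxi_k^{mod}}\le G$, and $\beta_k\ge0$ by \eqref{eq_beta}. If $\norm{\y_k-\x_k}\le\sigma$, then \eqref{eq_separation} gives
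\[
  \ba^\top\bxi_k^{mod}\ge2-\bar\eta\sigma\norm{\ba}\ge1 .
\]
If $\norm{\y_k-\x_k}>\sigma$, then \eqref{eq_beta} gives
\[
  K\beta_k\ge1+G\norm{\ba}\ge1-\ba^\top\bxi_k^{mod}.
\]
This proves the claim.

As $\x_m=\dots=\x_k$, the claim applies to all the pairs $(\bxi_j^{mod},\beta_j)$ with $m\le j\le k$. Steps~1 and~8 form $(\tilde\bxi_k,\tilde\beta_k)$ from these pairs by repeated convex combinations, so it lies in $Z$ too. Thus $\norm{\tilde\bxi_k}\le G$, $\tilde\beta_k\ge0$, and one of the numbers $\ba^\top\tilde\bxi_k$ and $K\tilde\beta_k$ is at least $1/2$. By Lemma~\ref{lem_matrices}(i), we may take $\delta=\min\{\varrho/(4\norm{\ba}^2),\,1/K\}$.
\end{proof}

\begin{lemma}
\label{lem_null}
If iteration $k>m$ is a null step, then for every $\lambda\in[0,1]$,
\[
  \tilde\bxi_{k+1}^\top D_k\tilde\bxi_{k+1}+2\tilde\beta_{k+1}
  \le w_k-\lambda(1-2\varepsilon_L)w_k+\lambda^2\norm{D_k}\,\norm{\bxi_{k+1}^{mod}-\tilde\bxi_k}^2 .
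\]
\end{lemma}

\begin{proof}
Write $\bp=\tilde\bxi_k$ and $\bg=\bxi_{k+1}^{mod}$. By \eqref{eq_element} and the failure of \eqref{eq_descent},
\[
  \beta_{k+1}-\bs_k^\top\bg=\hat f_k-f_{k+1}-\frac{\eta_{k+1}}{2}\norm{\bs_k}^2<\varepsilon_L\tau_kw_k .
\]
Here $\bs_k=-\tau_kD_k\bp$, $0<\tau_k\le1$ and $\beta_{k+1}\ge0$, so division by $\tau_k$ yields $\bp^\top D_k\bg+\beta_{k+1}<\varepsilon_Lw_k$. The pair $\lambda(\bg,\beta_{k+1})+(1-\lambda)(\bp,\tilde\beta_k)$ is feasible in Step~8, and its value there is
\[
  w_k+2\lambda(\bp^\top D_k\bg+\beta_{k+1})-2\lambda(\bp^\top D_k\bp+\tilde\beta_k)+\lambda^2(\bg-\bp)^\top D_k(\bg-\bp).
\]
Since $2(\bp^\top D_k\bp+\tilde\beta_k)\ge w_k$, the assertion follows.
\end{proof}

\begin{theorem}
\label{thm_main}
Let Assumptions \ref{as_lipschitz}--\ref{as_errors} hold. If Algorithm~\ref{alg} stops, its last basic point is approximately stationary. Otherwise, all accumulation points of $\{\x_k\}$ are approximately stationary.
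\end{theorem}

\begin{proof}
Suppose that $\bar\x$ is not approximately stationary. Take $\sigma,\delta,G$ from Lemma~\ref{lem_separation} and let $X=\bar\x+B_\sigma$. Since $w_k\ge\delta$ whenever $\x_k\in X$, the algorithm cannot stop at $\bar\x$. It remains to show that $\x_k\in X$ for only finitely many $k$. Assume the contrary.

The sequence $\{\hat f_k\}$ is nonincreasing, and infinitely many of its terms are at least $\min_Xf-\bar q$. Hence it is bounded below. If $\x_k\in X$, Lemma~\ref{lem_matrices}(ii) and $\norm{\tilde\bxi_k}\le G$ give
\[
  \tau_k\ge\tau:=t_{min}\min\{1,\,2C/(3G)\}.
\]
By \eqref{eq_descent}, each serious step taken from a point of $X$ lowers $\hat f_k$ by at least $\varepsilon_L\tau\delta$, so there are only finitely many such steps. Once they are over, the next basic point in $X$ is never left. The run thus ends in an infinite sequence of null steps at a point of $X$.

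Fix $\lambda\in(0,1]$ with $6G^2\lambda<(1-2\varepsilon_L)\delta$. For all large $k$, Lemmas \ref{lem_matrices}--\ref{lem_null} give
\[
  w_{k+1}\le\tilde\bxi_{k+1}^\top D_k\tilde\bxi_{k+1}+2\tilde\beta_{k+1}
  \le w_k-\lambda\big((1-2\varepsilon_L)\delta-6G^2\lambda\big).
\]
So $w_k$ falls by at least a fixed positive amount in each iteration, which contradicts $w_k\ge\delta$.
\end{proof}

\begin{remark}
\label{rem_printed}
The proof also covers the algorithm as printed in \cite{LJKM26}, as far as the argument given there does. That argument uses $D_k\succ0$. For a run ending in infinitely many null steps, it also uses that $\{D_k\}$ is bounded and satisfies (iii) \cite[Lemma 7]{LJKM26}, and that $\bd_k=-D_k\tilde\bxi_k$ for all large $k$ \cite[proof of Lemma 9]{LJKM26}. On any run with these properties, Lemma~\ref{lem_separation} holds unchanged, and Lemma~\ref{lem_null} holds with $\tau_k=t_k$ for all large $k$ in the final null sequence. The proof of Theorem~\ref{thm_main} then applies with $\tau=t_{min}$ and with $4G^2\sup_k\norm{D_k}$ in place of $6G^2$.
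\end{remark}

\begin{remark}
Level sets matter only for the existence of accumulation points. Since $f(\x_k)\le\hat f_k+\bar q\le\hat f_1+\bar q\le f(\x_1)+2\bar q$, the basic points are bounded whenever the set $\{\x\mid f(\x)\le f(\x_1)+2\bar q\}$ is bounded.
\end{remark}

\section{Conclusions}
\label{sec_conclusions}

We have reproved the convergence theorem for \inexactLMBM{} from elementary linear algebra and the basic properties of the Clarke subdifferential. The simplification comes from following one linear inequality through the aggregation, so that the aggregate subgradient never has to be decomposed and no subsequence has to be extracted. Lemma~\ref{lem_separation} uses only that aggregation forms convex combinations, and Lemma~\ref{lem_null} only that it does at least as well as every combination of the previous aggregate with the newest element. The argument therefore applies unchanged if Step~8 also uses further bundle elements computed since the last serious step.

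\appendix
\section{Counterexamples for the printed tests}

These examples justify Remark~\ref{rem_corrections} and play no part in the proof. In both, the oracle is exact, $t_k=1$ for all $k$, and all four assumptions of \cite{LJKM26} hold.

\begin{example}[Descent test]
\label{ex_scaling}
Use $t_k$ in place of $\tau_k$ in \eqref{eq_descent}. Let $C>0$ be arbitrary and $\gamma\le1$. Take $n=1$, $x_1=2C$ and $f(x)=\kappa|x|$, where $\kappa>4C/\varepsilon_L>8C$. We show by induction that $x_k=2C$, the memory is empty, and $\tilde\xi_k\in[\kappa/2,\kappa]$ for all $k$.

This is true for $k=1$. If it is true for $k$, then $D_k=1$, the direction is shortened to $-C$, and $y_{k+1}=C$. The decrease in $f$ is
\[
  \kappa C<\varepsilon_L\kappa^2/4\le\varepsilon_Lw_k,
\]
so a null step is taken. We get $\alpha_{k+1}=0$, $\eta_{k+1}=\gamma$ and $\xi_{k+1}^{mod}=\kappa-\gamma C\in[\kappa/2,\kappa]$, and therefore $\tilde\xi_{k+1}\in[\kappa/2,\kappa]$. The pair $(s_k,u_k)=(-C,-\gamma C)$ fails both \eqref{eq_test} and \eqref{eq_printed}, so the memory stays empty. Thus the method remains forever at the nonstationary point $2C$.
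\end{example}

\begin{example}[Update test]
\label{ex_sr1}
Use \eqref{eq_printed} in place of \eqref{eq_test}. Let $n=2$, $\gamma=1/4$, $\varrho=1/100$ and $C\ge6$. Start from the origin, and let $f$ be any smooth coercive function with the following data:
\[
\begin{array}{c|ccc}
  \y & (0,0) & (6,0) & (6,-2)\\ \hline
  f(\y) & 18 & 0 & 1\\
  \nabla f(\y) & (-6,0) & (3,9) & (3,-1/2)
\end{array}
\]
Iteration 1 has $w_1=36$ and is a serious step, with $\bs_1=(6,0)$ and $\bu_1=(9,9)$. This pair passes \eqref{eq_printed}, since $54>36$, and it gives the L-BFGS matrix
\[
  D_2=\frac13\begin{bmatrix}3&-1\\-1&1\end{bmatrix}.
\]
Iteration 2 is a null step, with $\bs_2=(0,-2)$, $\alpha_3=0$, $\bxi_3^{mod}=(3,-1)$, $\beta_3=1/2$ and $\bu_2=(0,-10)$. The new pair would fail \eqref{eq_test}, since $20<22$, but it passes \eqref{eq_printed}, since $20>18$. Formula \eqref{eq_sr1} then yields
\[
  V=\begin{bmatrix}3&0\\9&-8\end{bmatrix},\qquad
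  M=\begin{bmatrix}108&-90\\-90&80\end{bmatrix},\qquad
  A_3=\diag(-1/3,\,1/5).
\]
With $\lambda$ denoting the weight of the new element, Step~8 minimizes $18-39\lambda+100\lambda^2/3$. Hence $\lambda=0.585$, $\tilde\bxi_3=(3,\,3.15)$ and $\tilde\beta_3=0.2925$. After the correction in Step~3,
\[
  w_3=-0.4305+18.9225\,\varrho<0 .
\]
The method therefore stops at $(6,0)$, where the gradient is $(3,9)\ne\mathbf 0$.
\end{example}

\end{document}
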